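\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem,cite,url}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmm}{\boldsymbol{m}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Limits of Opponent Inference\\ Over Competing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two teams of networked agents seek the Nash equilibrium of a $\nu$-strongly monotone game. As in the ATC-ITC algorithm of Zhao, Cai, and Sayed, each team can infer the gradient of its opponent up to an error of norm at most $c$. We determine how accurate the teams can be after $R$ cross-team exchanges, allowing arbitrary messages, randomization, and any number of local gradient evaluations that does not grow with the dimension. In the worst case over the dimension and the Lipschitz constant of the gradients, the optimal mean-square error of a team's strategy is exactly $e_Rc^2/\nu^2$, where $e_0=1/4$ and $e_{R+1}=e_R-e_R^2$, so that $e_R\sim 1/R$. The lower bound already holds for almost zero-sum games, in which a team infers the opposing gradient from its own cost. For a given condition number $\kappa$ above a universal constant, and general opponent models, we show that a mean-square error $\varepsilon$ below a fixed fraction of $c^2/\nu^2$ takes $\Theta(\kappa\ln(1+c^2/(\kappa\nu^2\varepsilon)))$ exchanges.
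\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} two networks compete over a few weak links, news about the opponent arrives slowly. Zhao, Cai, and Sayed \cite{zhao} proposed to compensate by \emph{inference}: each agent predicts the next move of the opposing team from a gradient that it can compute locally. Their setting, which originates in \cite{vlaski}, is the game
\begin{subequations}\label{eq:game}
\begin{align}
\min_{x\in\R^{M_1}} J^{(1)}(x,y)&\triangleq\sum_{k\in\mathcal N^{(1)}}p_kJ_k(x,y)\\
\min_{y\in\R^{M_2}} J^{(2)}(x,y)&\triangleq\sum_{k\in\mathcal N^{(2)}}p_kJ_k(x,y)
\end{align}
\end{subequations}
Here $\mathcal N^{(t)}$ is the set of agents in Team $t$, $J_k$ is the risk of agent $k$, and the positive weights $p_k$ add up to one in each team. The inference step of their \textbf{ATC-ITC} algorithm rests on the inequality \cite[Eq.~(9)]{zhao}
\begin{equation}\label{eq:source}
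\|\nabla_yJ_k(x,y)+\nabla_yJ^{(2)}(x,y)\|\le c,\quad k\in\mathcal N^{(1)}
\end{equation}
For games that are not zero-sum, they give each agent a separate surrogate for the opposing gradient, again with bounded error \cite[Assumption~7]{zhao}. In both cases they obtain a steady-state mean-square error of $O(\mu)$ for small step sizes $\mu$, with the cross-team links in use at every iteration.

This leaves open how much cross-team communication inference can replace. If a team infers the opposing gradient without error, it can compute the equilibrium alone. If the inferred gradient has a systematic error, averaging over time does not remove it, and the team needs information from its opponent. We find the exact worst-case tradeoff between the size of this error, the number of exchanges, and the final accuracy. The result limits every modification of \textbf{ATC-ITC} that uses the same information, regardless of its step sizes, combination weights, memory, or messages.

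\subsection{Related works}

Later studies of the inference step concern particular recursions. The work \cite{zhao2} scales the step by a gain and examines the resulting speed and accuracy. The work \cite{wei} computes the steady-state bias of that recursion for quadratic zero-sum games.

Games with infrequent communication are treated in \cite{zindari,yoon,luo}. The guarantees there are for players that freeze the opposing strategy between exchanges, while predicting it is proposed in \cite{zindari} as a heuristic. The closest lower bound is that of \cite{luo}, which is tight up to constants for saddle problems and gradient-span methods. It lets a player query only the gradient in its own variable. Since its instances are zero-sum, they require no communication once the inference gradient is available. Lower bounds for federated variational inequalities with noisy oracles appear in \cite{dvinskikh}.

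A second line of work assumes that the difference between local and global gradients has a small \emph{Lipschitz constant} \cite{arjevani,beznosikov,kovalev}. The near-zero-sum games of \cite{luo2} are defined by a condition of the same kind on $J^{(1)}+J^{(2)}$. Condition \eqref{eq:source} bounds the \emph{size} of the difference instead, as in the analysis of local SGD for minimization in \cite{woodworth2}. We are not aware of an earlier lower bound for games under this condition.

Several of our tools are known. The correction step is a hybrid proximal extragradient step \cite{solodov}, applied to a local model as in \cite{kovalev}. Recursions of the form $e\mapsto e-e^2$ arise as upper bounds in stochastic approximation \cite{yousefian}. Bilinear chains are standard hard instances for saddle problems \cite{zhang}, and tuned chains give exact oracle bounds in \cite{drori,park}. Hiding a chain in random directions is due to \cite{woodworth,carmon}. The new ingredient is a chain along which neither team can advance alone, although each sees the full gradient of its cost and the two costs almost cancel everywhere.

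\subsection{Contributions}
All results concern strongly monotone games of unrestricted dimension, and teams that follow a common protocol with a dimension-free number of gradient evaluations.
\begin{enumerate}
\item We show that the optimal error of a team after $R$ exchanges, in the worst case over the Lipschitz constant, equals $e_Rc^2/\nu^2$, where
\begin{equation}\label{eq:e}
e_{-1}=\tfrac12,\qquad e_r=e_{r-1}-e_{r-1}^2\quad(r\ge0)
\end{equation}
The value is the same for almost zero-sum games and for general opponent models. It is approached by an algorithm that sends two vectors per direction in each exchange (Theorem~\ref{thm:exact}).
\item We extend this value to every fixed schedule of cross-team transmissions. Only the longest sequence of replies matters (Corollary~\ref{cor:schedule}).
\item For general opponent models and each condition number above a universal constant, we determine the number of exchanges needed for a small error $\varepsilon$ up to universal factors. It grows like $1/\varepsilon$ until it reaches the order of the condition number, and logarithmically afterwards (Theorem~\ref{thm:kappa}).
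\end{enumerate}

\begin{table}[!htbp]
\centering
\caption{Notation}
\begin{tabular}{|c||l|}
\hline
$t,\ t'$ & A team and its opponent\\\hline
$z=[x;y]$ & Joint strategy, with $w^{(1)}=x$ and $w^{(2)}=y$\\\hline
$H^{(t)}$ & Model of $J^{(t')}$ held by Team $t$\\\hline
$c$ & Bound on the inference error\\\hline
$R,\ Q$ & Numbers of exchanges and of local queries\\\hline
$\kappa=L_f/\nu$ & Condition number\\\hline
$\|\cdot\|$ & Euclidean norm or spectral norm\\\hline
\end{tabular}
\end{table}

\section{Network Model and Algorithm}

\subsection{Network Model}

Team $t$ has its own cost $J^{(t)}$ and a model $H^{(t)}$ of the opposing cost. The inference step of \textbf{ATC-ITC} corresponds to $H^{(t)}=-J^{(t)}$. In the extension to general games, $H^{(t)}$ is the weighted average of the agents' surrogates. The true gradient operator and its two inferred versions are
\begin{align}
F&\triangleq[\nabla_xJ^{(1)};\nabla_yJ^{(2)}]\notag\\
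F^{(1)}&\triangleq[\nabla_xJ^{(1)};\nabla_yH^{(1)}]\\
F^{(2)}&\triangleq[\nabla_xH^{(2)};\nabla_yJ^{(2)}]\notag
\end{align}
The inference error $\Delta^{(t)}\triangleq F-F^{(t)}$ vanishes in the block that belongs to Team $t$.

We count only cross-team communication. The agents within a team may pool what they know, and their gradients may be free of noise.

\begin{definition}[\textbf{Protocol with $R$ exchanges}]\label{def:protocol}
A protocol runs in phases $r=0,\ldots,R$. During a phase, each Team $t$ adaptively queries points $z$ and receives the values and full gradients of $J^{(t)}$ and $H^{(t)}$ at $z$. Between consecutive phases, the teams simultaneously send each other arbitrary messages. At the end of phase $R$, Team $t$ outputs its strategy $\widehat{\boldsymbol w}^{(t)}$. Private and shared randomness are allowed. The total number of queries is at most some finite $Q$, which may depend on all problem constants but not on $M_1,M_2$.
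\end{definition}

Observing the opponent's action counts as receiving a message. When the agents in each team have identical noiseless costs and models, $R$ iterations of any algorithm in \cite{zhao,vlaski} form such a protocol. Our lower bounds therefore apply to these algorithms on every topology. The restriction on $Q$ cannot be dropped, since otherwise a team could tabulate its gradient on a fine grid and send the table.

\subsection{Algorithm Development}

In each phase, a team runs adaptation and inference steps on its own copy of both strategies, with a pull toward an anchor $\bmm$. It then reports a point together with the opposing gradient that it inferred there. The opponent knows the true value of this gradient. It can thus measure the inference error, correct the point, and use the result as its next anchor.

Starting from $\bz_0=\bmm$, these steps read
\begin{align}
\bz_{i+1}&=\bz_i-\mu\big[F^{(t)}(\bz_i)+\lambda(\bz_i-\bmm)\big]\label{eq:inner}\\
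\bar{\bz}&=\bz_{\boldsymbol I},\quad \boldsymbol I\text{ uniform on }\{0,\ldots,N-1\}\label{eq:sample}\\
\bmm^+&=\bar{\bz}-\alpha\Delta^{(t)}(\bar{\bz}),\quad \alpha=\frac1{2\nu+\lambda}\label{eq:correct}
\end{align}
The operator $F^{(t)}$ need not be monotone, so \eqref{eq:inner} need not converge. This is why we report a random iterate, with $\boldsymbol I$ independent of everything else. We call the method \textbf{A}dapt-\textbf{I}nfer-\textbf{C}orrect (\textbf{AIC}) and list it in Algorithm~\ref{alg:aic}. It consists of two separate threads, each of which passes back and forth between the teams.

\begin{algorithm}
\caption{\textbf{A}dapt-\textbf{I}nfer-\textbf{C}orrect (\textbf{AIC})}\label{alg:aic}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\bmm_0^{(1)}=\bmm_0^{(2)}=0$, $\mu=N^{-1/2}$
\FOR{$r=0,\ldots,R$, and $t=1,2$ in parallel}
\STATE $\alpha_r=e_{r-1}/\nu$, \ $\lambda_r=1/\alpha_r-2\nu$
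\STATE \underline{\texttt{Within-team adapt and infer}}\\
Team $t$ computes $\bar{\bz}^{(t)}_r$ from \eqref{eq:inner}--\eqref{eq:sample}, with anchor $\bmm_r^{(t)}$ and $\lambda=\lambda_r$
\STATE \underline{\texttt{Cross-team correct}} (if $r<R$)\\
Team $t$ sends $\bar{\bz}^{(t)}_r$ and $\nabla_{w^{(t')}}H^{(t)}(\bar{\bz}^{(t)}_r)$\\
Team $t'$ sets $\bmm^{(t')}_{r+1}=\bar{\bz}^{(t)}_r-\alpha_r\Delta^{(t)}(\bar{\bz}^{(t)}_r)$
\ENDFOR
\STATE Team $t$ outputs its own block of $\bar{\bz}^{(t)}_R$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:network}
Our analysis of \textbf{AIC} tolerates a root-mean-square error of $N^{-1/2}$, possibly biased, in every gradient evaluation. It therefore covers the networks of \cite{zhao}, which have primitive combination matrices, bounded gradient disagreement, and unbiased gradient noise of bounded variance. One agent broadcasts the query point within its team. Each agent averages a batch of stochastic gradients, and repeated combination steps approximate the weighted team average. The batch size and the number of combination steps do not depend on the dimension. One cross-team link in each direction suffices.
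\end{remark}

\section{Convergence Analysis}

\subsection{Assumptions}

We fix constants $\nu>0$, $c>0$, and $D\ge c/\nu$, which the teams know.

\begin{assumption}[\textbf{Strong monotonicity}]\label{ass:mono}
For all $z_1,z_2$,
\begin{equation}
(F(z_1)-F(z_2))^\top(z_1-z_2)\ge\nu\|z_1-z_2\|^2
\end{equation}
The Nash equilibrium $z^\star$, which is the unique zero of $F$, satisfies $\|z^\star\|\le D$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz gradients}]\label{ass:lip}
Each partial gradient $g$ of $J^{(t)}$ or $H^{(t)}$, in $x$ or in $y$, satisfies
\begin{equation}
\|g(z_1)-g(z_2)\|\le L_f(\|x_1-x_2\|+\|y_1-y_2\|)
\end{equation}
In particular, $F$ is $2L_f$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Bounded inference error}]\label{ass:inf}
For all $z$ and $t\in\{1,2\}$, we have $\|\Delta^{(t)}(z)\|\le c$.
\end{assumption}

Let $\cP(L_f)$ be the class of games and models, of all finite dimensions, that satisfy these assumptions. It is the team-level form of the setting of \cite[Corollary~1]{zhao}, with $c$ equal to the disagreement bound on the surrogates. Let $\cZ(L_f)\subset\cP(L_f)$ be the subclass with $H^{(t)}=-J^{(t)}$. We call these games \emph{almost zero-sum}, because both partial gradients of $J^{(1)}+J^{(2)}$ have norm at most $c$. This is the team-level form of \eqref{eq:source}.

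For either class $\mathcal C$, the minimax error is
\begin{equation}
\cE_R(\mathcal C)\triangleq\inf\ \sup_{\mathcal C}\ \max_{t}\ \E\|\widehat{\boldsymbol w}^{(t)}-w^{(t)\star}\|^2
\end{equation}
where the infimum runs over all protocols with $R$ exchanges.

\subsection{Main Results}

We first quantify the effect of one correction.

\begin{lemma}[\textbf{One correction}]\label{lem:step}
Let Assumptions \ref{ass:mono}--\ref{ass:inf} hold, let $\lambda\ge0$, and suppose $\E\|\bmm-z^\star\|^2\le\rho^2$. Run \eqref{eq:inner}--\eqref{eq:correct} with $\mu=N^{-1/2}$, allowing a root-mean-square error of $N^{-1/2}$ in each gradient evaluation. Then, as $N\to\infty$,
\begin{equation}\label{eq:step}
\E\|\bmm^+-z^\star\|^2\le\alpha\lambda\rho^2+\alpha^2c^2+O(N^{-1/2})
\end{equation}
The implied constant depends only on $\nu,L_f,c,\lambda$ and an upper bound on $\rho$.
\end{lemma}

The proof is in Appendix~\ref{app:step}. Our main result says that, uniformly over $L_f$, no protocol improves on repeated use of \eqref{eq:step}, even by a constant factor.

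\begin{theorem}[\textbf{Exact minimax error}]\label{thm:exact}
Let $R\ge0$, and define $e_R$ by \eqref{eq:e}.
\begin{enumerate}[label=(\alph*)]
\item For every $L_f$, uniformly over $\cP(L_f)$, the output of each team under \textbf{AIC} satisfies
\begin{equation}
\E\|\widehat{\boldsymbol w}^{(t)}-w^{(t)\star}\|^2\le e_R\frac{c^2}{\nu^2}+O(N^{-1/2})
\end{equation}
\item For every $\epsilon>0$, there is a finite $\kappa_0(R,\epsilon)$ with the following property. If $L_f\ge\kappa_0\nu$, then for either team $t$ and every protocol with $R$ exchanges, some game in $\cZ(L_f)$ has
\begin{equation}
\E\|\widehat{\boldsymbol w}^{(t)}-w^{(t)\star}\|^2\ge(e_R-\epsilon)\frac{c^2}{\nu^2}
\end{equation}
\end{enumerate}
Consequently,
\begin{equation}\label{eq:value}
\sup_{L_f}\cE_R(\cZ(L_f))=\sup_{L_f}\cE_R(\cP(L_f))=e_R\frac{c^2}{\nu^2}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Note that $\kappa_0$ does not depend on the query budget $Q$. Only the dimension of the hard game does.

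The identity $1/e_{r+1}=1/e_r+1+1/(1/e_r-1)$ gives, by induction and then summation,
\begin{equation}\label{eq:asym}
R+4\le 1/e_R\le R+4+\ln(1+R/2)
\end{equation}
A systematic inference error of size $c$ thus decays as if it were gradient noise of variance $c^2$, sampled once per exchange.

\begin{remark}
The error measure in \cite{zhao} is the joint error $\E\|\widehat{\bz}-z^\star\|^2$, where $\widehat{\bz}=[\widehat{\boldsymbol w}^{(1)};\widehat{\boldsymbol w}^{(2)}]$. Its minimax value, in the sense of \eqref{eq:value}, lies between $e_Rc^2/\nu^2$ and $e_{R-1}c^2/\nu^2$, and so is also asymptotic to $c^2/(\nu^2R)$. For $R=0$, the upper bound follows from $2e_0=e_{-1}$. For $R\ge1$, each team knows its own block of $\bmm^{(1)}_R$, and \eqref{eq:anchors} below bounds the error of this vector.
\end{remark}

Weak links need not operate in synchronous rounds. Consider a fixed finite schedule of one-way transmissions, each with a sending time and a later arrival time, and allow any dimension-free amount of local computation between events. A \emph{reply sequence} is a sequence of transmissions in which each one is sent by the recipient of the previous one, after that one has arrived.

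\begin{corollary}[\textbf{Arbitrary schedules}]\label{cor:schedule}
Let $h_t\ge0$ be the length of the longest reply sequence that ends at Team $t$. The minimax error of Team $t$ under the schedule, in the worst case over $L_f$, equals $e_{h_t}c^2/\nu^2$ for both classes.
\end{corollary}

\begin{proof}
For the upper bound, run one thread of \textbf{AIC} along a longest reply sequence. For the lower bound, define the depth of a team at a given time as the length of the longest reply sequence that has reached it. A message sent at depth $r$ is read only at depth $r+1$ or more. We may therefore perform all computations of depth $r$ in phase $r$, and deliver their messages right after that phase. This produces the output of Team $t$ with $h_t$ exchanges, and Theorem~\ref{thm:exact}(b) applies.
\end{proof}

For example, suppose that the links work in one direction only. The optimal error is then $c^2/(4\nu^2)$ for the sender and $3c^2/(16\nu^2)$ for the receiver, however many messages are sent. If instead every cross-team message is delayed by $T$ iterations, the worst-case error after $i$ iterations is at least $e_{\lfloor i/T\rfloor}c^2/\nu^2$.

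The next result shows how long the $1/R$ decay lasts when the Lipschitz constant is fixed.

\begin{theorem}[\textbf{Fixed condition number}]\label{thm:kappa}
There is a universal constant $C\ge1$ such that, for all $R\ge0$ and $\kappa=L_f/\nu\ge C$,
\begin{equation}\label{eq:kappa}
\frac{\exp(-CR/\kappa)}{C(R+1)}\le\frac{\nu^2}{c^2}\cE_R(\cP(L_f))\le\frac{C\exp(-R/(C\kappa))}{R+1}
\end{equation}
Hence, for $0<\varepsilon\le c^2/(2C\nu^2)$, the smallest $R$ with $\cE_R(\cP(L_f))\le\varepsilon$ is
\begin{equation}\label{eq:complexity}
\Theta\Big(\kappa\ln\Big(1+\frac{c^2}{\kappa\nu^2\varepsilon}\Big)\Big)
\end{equation}
For $\cZ(L_f)$, the upper bound in \eqref{eq:kappa} holds as stated, and the lower bound holds with $(R+1)^2$ in place of $R+1$.
\end{theorem}

The proof is in Appendix~\ref{app:kappa}. The last statement shows that exactly zero-sum games are a singular case. They need no exchanges, whereas for every fixed $c>0$, almost zero-sum games need $\Theta(\kappa\ln(1/\varepsilon))$ exchanges as $\varepsilon\to0$. The extragradient method achieves this order without any inference.

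\section{An Illustrative Example}

We describe the idea of the lower bound for $R=1$ and $c=\nu=1$. This section is not used in the proofs. Let Team 1 control the scalars $s_1,s_3$, and let Team 2 control $s_2$. Consider the zero-sum game with operator
\begin{equation}
F(s)=\begin{bmatrix}1&2&0\\-2&1&\sqrt3\\0&-\sqrt3&1\end{bmatrix}s-\begin{bmatrix}1\\0\\0\end{bmatrix}
\end{equation}
Its equilibrium is $s^\star=(1/2,\,1/4,\,\sqrt3/4)$. The term that drives $s_1$ away from zero has size $1$, and so does the term $2s_1^\star$ that drives $s_2$. Either one can be concealed from the opposing team by an inference error of size $1$.

Now place each coordinate along an unknown direction in a space of high dimension. Before the exchange, Team 1 finds the direction of $s_1$, and Team 2 finds nothing. After the exchange, Team 2 finds the direction of $s_2$, but it can no longer report it. Team 1 never finds $s_3$, and its error is $(s_3^\star)^2=3/16=e_1$.

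The difficulty is that the teams may query any point. The concealment must keep the inference error near $1$ and the game strongly monotone on the whole space. Appendix~\ref{app:exact} achieves this by saturating the couplings, concealing only one of them at a time, and restoring monotonicity with terms whose gradients are arbitrarily small.

\section{Conclusion}

We found the exact minimax accuracy of two competing teams that infer each other's gradients with bounded error, for strongly monotone games of unrestricted dimension and smoothness. For general opponent models and a fixed, sufficiently large condition number, we found the number of exchanges up to universal factors. Two questions remain. For almost zero-sum games at a fixed condition number, the polynomial factors in our bounds differ by $R+1$. Also, \textbf{AIC} minimizes cross-team exchanges, and we have not tried to minimize its sample cost or its within-team communication.

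\appendices

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

\subsection{Key Lemma}

\begin{lemma}\label{lem:ineq}
Let Assumption~\ref{ass:mono} hold, let $\lambda\ge0$, and set $\alpha=1/(2\nu+\lambda)$. For any vectors $z,m,\Delta$, define $g=F(z)-\Delta+\lambda(z-m)$. Then
\begin{align}
\|z-\alpha\Delta-z^\star\|^2&\le\alpha\lambda\big(\|m-z^\star\|^2-\|z-m\|^2\big)\notag\\
&\quad+\alpha^2\|\Delta\|^2+2\alpha g^\top(z-z^\star)\label{eq:ineq}
\end{align}
\end{lemma}

\begin{proof}
Write $\tilde z=z-z^\star$. Since $F(z^\star)=0$,
\begin{equation}
\nu\|\tilde z\|^2\le g^\top\tilde z+\Delta^\top\tilde z-\lambda(z-m)^\top\tilde z
\end{equation}
Substituting $2(z-m)^\top\tilde z=\|\tilde z\|^2+\|z-m\|^2-\|m-z^\star\|^2$ gives
\begin{equation}
\frac{\|\tilde z\|^2}{2\alpha}-\Delta^\top\tilde z\le g^\top\tilde z+\frac\lambda2\big(\|m-z^\star\|^2-\|z-m\|^2\big)
\end{equation}
Multiply by $2\alpha$ and add $\alpha^2\|\Delta\|^2$ to both sides.
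\end{proof}

\subsection{Main Proof}

Write $\tilde{\bz}_i=\bz_i-z^\star$ and $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$. Let $\boldsymbol g_i$ be the bracket in \eqref{eq:inner}, and let $\boldsymbol n_i$ be the error in evaluating it, so that $\|\boldsymbol n_i\|_{L^2}\le N^{-1/2}\le1$. Define $T(z)=F(z)+\lambda(z-z^\star)$. This map is $\nu$-strongly monotone and $(2L_f+\lambda)$-Lipschitz, and it vanishes at $z^\star$. Moreover,
\begin{equation}
\|\boldsymbol g_i+\boldsymbol n_i-T(\bz_i)\|_{L^2}\le b_0\triangleq c+\lambda\rho+1
\end{equation}
Take $N$ so large that $\mu\le\nu/(2L_f+\lambda)^2$. Expanding the square gives $\|\tilde{\bz}_i-\mu T(\bz_i)\|^2\le(1-\mu\nu)\|\tilde{\bz}_i\|^2$, and hence
\begin{equation}
\|\tilde{\bz}_{i+1}\|_{L^2}\le(1-\mu\nu/2)\|\tilde{\bz}_i\|_{L^2}+\mu b_0
\end{equation}
It follows that, for all $i$,
\begin{align}
\|\tilde{\bz}_i\|_{L^2}&\le b_1\triangleq\max\{\rho,2b_0/\nu\}\\
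\|\boldsymbol g_i+\boldsymbol n_i\|_{L^2}&\le b_2\triangleq(2L_f+\lambda)b_1+b_0
\end{align}
Next, sum the identity
\begin{equation}
2\mu(\boldsymbol g_i+\boldsymbol n_i)^\top\tilde{\bz}_i=\|\tilde{\bz}_i\|^2-\|\tilde{\bz}_{i+1}\|^2+\mu^2\|\boldsymbol g_i+\boldsymbol n_i\|^2
\end{equation}
over $0\le i<N$ and take expectations. We obtain
\begin{equation}
\E\,\boldsymbol g_{\boldsymbol I}^\top\tilde{\bz}_{\boldsymbol I}\le\frac{\rho^2}{2\mu N}+\frac{\mu b_2^2}2+\frac{b_1}{\sqrt N}=O(N^{-1/2})
\end{equation}
Apply Lemma~\ref{lem:ineq} with $z=\bar{\bz}$ and $\Delta=\Delta^{(t)}(\bar{\bz})$, for which $g=\boldsymbol g_{\boldsymbol I}$. This proves \eqref{eq:step} when $\Delta^{(t)}(\bar{\bz})$ is evaluated exactly. The two evaluation errors in that quantity change $\bmm^+$ by at most $2\alpha N^{-1/2}$ in $L^2$, which preserves \eqref{eq:step}.\hfill\qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

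\subsection{Key Lemma}

Fix a smooth odd function $\omega:\R\to\R$ such that $\omega(u)=u$ on $[-1,1]$, $\omega=0$ outside $[-4,4]$, and $|\omega'|\le1$. Then $|\omega|\le2$.

Let $n\ge R+2$. Assign each index $j\in\{1,\ldots,n\}$ to a team $o(j)$, alternating between the teams and starting with either one. A function $\phi$ on $\R^n$ is \emph{blind at $j$} if, for some $\eta>0$,
\begin{equation}
\phi(s)=\phi(s_1,\ldots,s_{j-1},0,\ldots,0)\ \text{ when }\max_{i\ge j}|s_i|<\eta
\end{equation}
A \emph{chain} consists of four $C^2$ functions $\phi^{(t)},\psi^{(t)}$, $t\in\{1,2\}$, with bounded gradients, such that $\phi^{(t)}$ and $\psi^{(t)}$ are blind at every $j$ with $o(j)\ne t$. Its operator $\Phi$ has components $\Phi_j=\partial_j\phi^{(o(j))}$, and $\mathrm D\Phi$ denotes its Jacobian.

\begin{lemma}[\textbf{Hiding a chain}]\label{lem:hide}
Let $t^\star=o(R+2)$. Given a chain and a point $a\in\R^n$, define $S\ge0$ by
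\begin{equation}
S^2=\sum_{j\ge R+2,\ o(j)=t^\star}a_j^2
\end{equation}
Suppose that nonnegative numbers $b,\beta,L_0,c_0,\varrho$ satisfy, for all $s,k\in\R^n$:
\begin{enumerate}[label=(\roman*)]
\item $k^\top\mathrm D\Phi(s)k\ge-\beta\|k\|^2$, and $b>1+\beta$;
\item the Hessians of the four functions have norm at most $L_0$;
\item $\sum_{o(j)\ne t}(\partial_j\psi^{(t)}(s)-\Phi_j(s))^2\le c_0^2$ for $t=1,2$;
\item $\|ba+\Phi(a)\|\le\varrho<S$, and $\|a\|+\varrho\le c_0$.
\end{enumerate}
If $\kappa\ge b+L_0+1$, then every protocol with $R$ exchanges has
\begin{equation}\label{eq:hide}
\sup_{\cP(L_f)}\E\|\widehat{\boldsymbol w}^{(t^\star)}-w^{(t^\star)\star}\|^2\ge\frac{(S-\varrho)^2}{c_0^2}\cdot\frac{c^2}{\nu^2}
\end{equation}
If $\psi^{(t)}=-\phi^{(t)}$ for both teams, the same holds over $\cZ(L_f)$.
\end{lemma}

\begin{proof}
Replacing every cost and model $J(z)$ by $\nu h^2J(z/h)$ multiplies the monotonicity and Lipschitz constants by $\nu$, the inference error by $\nu h$, and the equilibrium by $h$. We may thus assume $\nu=1$ and $c=c_0$.

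\emph{Step 1: The games.} Split $z$ into blocks $z_{[1]},\ldots,z_{[n]}\in\R^d$, where block $j$ belongs to Team $o(j)$. For unit vectors $u_j\in\R^d$ and a number $\Lambda>\|a\|$, set
\begin{equation}
s_j(z)=u_j^\top\pi(z_{[j]}),\qquad \pi(v)=\Lambda\,\omega\Big(\frac{\|v\|}\Lambda\Big)\frac v{\|v\|}
\end{equation}
The map $\pi$ is the identity on the ball of radius $\Lambda$, and $\|\pi\|\le2\Lambda$. Its Jacobian is symmetric with eigenvalues in $[-1,1]$. Therefore $\|\nabla s_j\|\le1$. Also, $\|\nabla^2s_j\|\le C_\omega/\Lambda$, where $C_\omega$ depends only on $\omega$. Define
\begin{align}
P^{(t)}(z)&=\tfrac b2\big(\|w^{(t)}\|^2-\|w^{(t')}\|^2\big)\notag\\
J^{(t)}(z)&=P^{(t)}(z)+\phi^{(t)}(s(z))\label{eq:lift}\\
H^{(t)}(z)&=-P^{(t)}(z)+\psi^{(t)}(s(z))\notag
\end{align}
Block $j$ of $F$ is $bz_{[j]}+\Phi_j(s(z))\nabla s_j$, where the gradient is taken in block $j$. For a direction $v$, let $k_j=\nabla s_j^\top v_{[j]}$, so that $\|k\|\le\|v\|$. Then
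\begin{align}
v^\top\mathrm DFv&=b\|v\|^2+k^\top\mathrm D\Phi\,k+\sum_j\Phi_j\,v_{[j]}^\top\nabla^2s_j\,v_{[j]}\notag\\
&\ge\big(b-\beta-C_\omega\sup\|\Phi\|/\Lambda\big)\|v\|^2
\end{align}
Fix $\Lambda$, independently of $d$, so large that $F$ is $1$-strongly monotone and the Hessians of $J^{(t)},H^{(t)}$ have norm at most $b+L_0+1$. Condition (iii) gives Assumption~\ref{ass:inf}.

The point $z^\circ$ with blocks $a_ju_j$ satisfies $\|F(z^\circ)\|=\|ba+\Phi(a)\|\le\varrho$. By strong monotonicity,
\begin{equation}\label{eq:near}
\|z^\star-z^\circ\|\le\varrho
\end{equation}
In particular, $\|z^\star\|\le c_0\le D$. All these games therefore lie in $\cP(L_f)$, and they lie in $\cZ(L_f)$ if $\psi^{(t)}=-\phi^{(t)}$.

\emph{Step 2: One direction per phase.} Draw $u_1,\ldots,u_n$ independently and uniformly from the unit sphere. Let $j(t,r)$ be the element of $\{r+1,r+2\}$ that belongs to the opponent of $t$. Consider an \emph{ideal run} of the protocol, in which the queries of Team $t$ in phase $r$ are answered using \eqref{eq:lift} with $s_i$ replaced by zero for all $i\ge j(t,r)$. On transcripts that no game produces, extend the protocol arbitrarily within its query budget.

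In the ideal run, all answers given before phase $r$ involve only $u_1,\ldots,u_r$. By induction, everything Team $t$ computes in phase $r$ is a function of the random seed and of the $u_i$ with $i<j(t,r)$. For each of its queries $\bz$ and each $i\ge j(t,r)$, independence gives $\E\,s_i(\bz)^2\le4\Lambda^2/d$. Let $\eta$ be small enough for all the blindness conditions. By Chebyshev's inequality and a union bound, with probability at least
\begin{equation}
1-\frac{4nQ\Lambda^2}{d\eta^2}
\end{equation}
all these numbers satisfy $|s_i(\bz)|<\eta$. On this event, blindness shows that the true and truncated functions agree in a neighborhood of every query. By induction over the queries, the actual run then equals the ideal run.

\emph{Step 3: The output.} Since $j(t^\star,R)=R+1$, the ideal output of Team $t^\star$ depends only on the seed and on $u_1,\ldots,u_R$. Its difference from the part of $z^\circ$ that belongs to $t^\star$ can be written as $\boldsymbol p-S\boldsymbol v$. Here $\boldsymbol v$ is the unit vector with blocks $a_ju_j/S$ for $j\ge R+2$, $o(j)=t^\star$, and zero elsewhere, and $\boldsymbol p$ is independent of $\boldsymbol v$.

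We have $\E[(\boldsymbol p^\top\boldsymbol v)^2\mid\boldsymbol p]\le\|\boldsymbol p\|^2/d$. Thus, with probability at least $1-d^{-1/2}$, we have $|\boldsymbol p^\top\boldsymbol v|\le d^{-1/4}\|\boldsymbol p\|$, in which case
\begin{equation}
\|\boldsymbol p-S\boldsymbol v\|^2\ge S^2(1-d^{-1/2})
\end{equation}
Combine this with Step 2 and \eqref{eq:near}. The mean-square error, averaged over the random game, has lower limit at least $(S-\varrho)^2$ as $d\to\infty$. This proves \eqref{eq:hide}.
\end{proof}

\subsection{Main Proof}

\textbf{Part (a).} For the analysis, define $\bmm_{R+1}^{(t')}$ by the correction rule in phase $R$ as well. We claim that, for $1\le r\le R+1$ and both teams,
\begin{equation}\label{eq:anchors}
\E\|\bmm_r^{(t)}-z^\star\|^2\le e_{r-1}\frac{c^2}{\nu^2}+O(N^{-1/2})
\end{equation}
In phase $0$, we have $\lambda_0=0$ and $\alpha_0=1/(2\nu)$. Lemma~\ref{lem:step} with $\rho=D$ gives the claim for $r=1$. In phase $r\ge1$, we have $\alpha_r\lambda_r=1-2e_{r-1}\ge0$, and Lemma~\ref{lem:step} gives the coefficient
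\begin{equation}
(1-2e_{r-1})e_{r-1}+e_{r-1}^2=e_r
\end{equation}
This proves \eqref{eq:anchors}. The correction does not change the sender's block. The output of Team $t$ is therefore a block of $\bmm_{R+1}^{(t')}$, and (a) follows.

\textbf{Part (b).} Let $n=R+2$, and choose the alternation so that $o(n)$ is the team in question. Define
\begin{equation}
a_j=e_{j-2},\quad\gamma_j=1\quad(j<n),\qquad a_n=\gamma_n=\sqrt{e_R}
\end{equation}
Then $\gamma_ja_j=e_{j-2}$ for all $j$, and \eqref{eq:e} gives
\begin{equation}\label{eq:balance}
a_j-\gamma_j+\frac{\gamma_{j+1}a_{j+1}}{a_j}=0\quad(j<n),\qquad a_n-\gamma_n=0
\end{equation}
Also $S^2=e_R$. Since $e_{j-2}^2=e_{j-2}-e_{j-1}$, telescoping gives $\|a\|^2=1/2$.

\emph{Step 1: Construction.} Fix $0<\tau<\min_ja_j/3$, and let $0<\zeta\le\tau/8$. The constants in $O(\zeta)$ may depend on $R$ and $\tau$, and all estimates are uniform in $s$. To \emph{smooth at scale $h$} means to convolve with a smooth even probability density supported in $[-h,h]$. We use four kinds of scalar functions.
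\begin{itemize}
\item The smooth cutoff $\chi$ takes values in $[0,1]$. It equals $1$ on $[-\tau/2,\tau/2]$ and $0$ outside $(-\tau,\tau)$.
\item The function $\ell$ is the projection onto $[-2\zeta,2]$, smoothed at scale $\zeta$. Thus $-2\zeta\le\ell\le2$, and $\ell(u)=u$ on $[-\zeta,1]$.
\item For $2\le j\le n$, the function $f_j$ is
\[
u\mapsto\gamma_j\min\{1,(u-2\tau)_+/a_{j-1}\}
\]
smoothed at scale $\tau$. It takes values in $[0,1]$, vanishes on $(-\infty,\tau]$, and is convex on $(-\infty,a_{j-1}+\tau]$. Furthermore,
\begin{equation}\label{eq:fvalues}
f_j(a_{j-1})=\gamma_j-\frac{2\tau\gamma_j}{a_{j-1}},\quad f_j'(a_{j-1})=\frac{\gamma_j}{a_{j-1}}
\end{equation}
We set $f_1\equiv1$ and $f_{n+1}\equiv0$.
\item The function $W_j$ is defined by $W_j(0)=W_j'(0)=0$ and
\begin{equation}
W_j''=|\ell''|+2\max\{0,-f_{j+1}''\}
\end{equation}
It vanishes on $[-\zeta,a_j]$. Its second derivative is continuous with compact support.
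\end{itemize}
Let $\varsigma_j^{(t)}=1$ if $o(j)=t$, and $\varsigma_j^{(t)}=-1$ otherwise. Define
\begin{align}
Z^{(t)}(s)&=\sum_j\varsigma_j^{(t)}\big[W_j(s_j)-f_j(s_{j-1})\ell(s_j)\big]\\
B_j(s)&=f_j(s_{j-1})\,\zeta\omega(s_j/\zeta)\prod_{i>j}\chi(s_i)\\
V_j(s)&=(1-\chi(s_{j-1}))\,\chi(s_j)\,\zeta\sqrt{s_j^2+\zeta^2}
\end{align}
where the first factor of $V_1$ is read as $1$. For a constant $\Gamma$ chosen in Step 3, depending only on $R$ and $\tau$, let
\begin{equation}
\phi^{(t)}=Z^{(t)}-\sum_{o(j)\ne t}B_j+\Gamma\sum_{o(j)=t}V_j,\quad\psi^{(t)}=-\phi^{(t)}
\end{equation}
The part $Z^{(t)}$ is zero-sum. The term $B_j$ conceals coordinate $j$ from the opponent of its owner, and $V_j$ restores monotonicity. For each fixed $\zeta$, these functions are $C^2$ with bounded first and second derivatives. Thus (ii) holds with a finite $L_0$.

\emph{Step 2: Blindness.} Suppose $o(j)\ne t$ and $|s_i|<\zeta$ for all $i\ge j$. Then $W_i(s_i)=0$ and $\chi(s_i)=1$ for $i\ge j$. For $i>j$, the quantities $f_i(s_{i-1})$, $B_i$, and $V_i$ vanish. The term $V_j$ does not occur in $\phi^{(t)}$. The only remaining dependence on $s_j,\ldots,s_n$ is through
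\begin{equation}
f_j(s_{j-1})\ell(s_j)-B_j(s)=f_j(s_{j-1})(s_j-s_j)=0
\end{equation}
Hence we have a chain.

\emph{Step 3: Monotonicity.} The contribution of the functions $Z^{(t)}$ to $\Phi_j$ is
\begin{equation}\label{eq:PhiZ}
W_j'(s_j)-f_j(s_{j-1})\ell'(s_j)+f_{j+1}'(s_j)\ell(s_{j+1})
\end{equation}
The off-diagonal part of its Jacobian is skew-symmetric. By the choice of $W_j$, the diagonal entries satisfy
\begin{align}
&W_j''(s_j)-f_j(s_{j-1})\ell''(s_j)+f_{j+1}''(s_j)\ell(s_{j+1})\notag\\
&\qquad\ge-2\zeta\sup|f_{j+1}''|=-O(\zeta)
\end{align}

Let $\Omega_j=\{s:|s_j|\le4\zeta,\ s_{j-1}\ge\tau\}$, omitting the second condition for $j=1$, and let $1_{\Omega_j}$ be its indicator. The function $B_j$ contributes to $\Phi_i$ only when $o(i)\ne o(j)$. In particular, the large derivative $\partial_j^2B_j$ does not occur in $\mathrm D\Phi$. For $i,l\ne j$, we have $\partial_i\partial_lB_j=O(\zeta)$. For $i\ne j$, the derivative $\partial_i\partial_jB_j$ is bounded independently of $\zeta$ and vanishes outside $\Omega_j$. The contribution of $B_j$ to $k^\top\mathrm D\Phi\,k$ is therefore at least
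\begin{align}
&-C_\tau1_{\Omega_j}|k_j|\,\|k\|-O(\zeta)\|k\|^2\notag\\
&\qquad\ge-\frac{nC_\tau^2}{4\tau}1_{\Omega_j}k_j^2-\Big(\frac\tau n+O(\zeta)\Big)\|k\|^2
\end{align}
where $C_\tau$ depends only on $R$ and $\tau$.

The function $V_j$ contributes only to $\Phi_j$. It satisfies $\partial_{j-1}\partial_jV_j=O(\zeta)$ and
\begin{align}
\partial_j^2V_j&=(1-\chi(s_{j-1}))\chi(s_j)\frac{\zeta^3}{(s_j^2+\zeta^2)^{3/2}}+O(\zeta)\notag\\
&\ge17^{-3/2}1_{\Omega_j}-O(\zeta)
\end{align}
Choose $\Gamma=17^{3/2}nC_\tau^2/(4\tau)$ and add all contributions. We get
\begin{equation}
k^\top\mathrm D\Phi\,k\ge-(\tau+O(\zeta))\|k\|^2
\end{equation}
For small $\zeta$, condition (i) holds with $\beta=2\tau$ and $b=1+3\tau$.

\emph{Step 4: Inference error.} The sum in (iii) is at most the squared norm of the gradient of
\begin{equation}
\phi^{(1)}+\phi^{(2)}=\Gamma\sum_jV_j-\sum_jB_j
\end{equation}
We have $\nabla V_j=O(\zeta)$, and $\partial_iB_j=O(\zeta)$ for $i\ne j$. The remaining derivatives are
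\begin{equation}
\partial_jB_j=f_j(s_{j-1})\,\omega'(s_j/\zeta)\prod_{i>j}\chi(s_i)\in[-1,1]
\end{equation}
At any point, at most one of these is nonzero. Indeed, if $\partial_jB_j\ne0$ with $j\ge2$, then $s_{j-1}>\tau$. This forces $\omega'(s_{j-1}/\zeta)=0$ and $\chi(s_{j-1})=0$, so $\partial_iB_i=0$ for all $i<j$. The gradient therefore has norm at most $1+O(\zeta)$. For small $\zeta$, condition (iii) holds with $c_0=1+\tau$.

\emph{Step 5: Equilibrium.} Since every $a_j$ exceeds $\tau$, all $B_j$ and $V_j$ vanish near $a$. From \eqref{eq:balance}, \eqref{eq:fvalues}, and \eqref{eq:PhiZ},
\begin{equation}
ba_j+\Phi_j(a)=3\tau a_j+2\tau\gamma_j/a_{j-1}
\end{equation}
where the last term is absent for $j=1$. Thus $\varrho=\|ba+\Phi(a)\|$ tends to zero with $\tau$, and (iv) holds for small $\tau$.

Finally, choose $\tau$ so that $(\sqrt{e_R}-\varrho)^2/(1+\tau)^2>e_R-\epsilon$, and then choose $\zeta$ as in Steps 3 and 4. Lemma~\ref{lem:hide} proves (b) with $\kappa_0=b+L_0+1$. Equation \eqref{eq:value} follows from (a), (b), and $\cZ(L_f)\subset\cP(L_f)$.\hfill\qed

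\section{Proof of Theorem \ref{thm:kappa}}\label{app:kappa}

In this appendix, all constants in $O(\cdot)$ are universal.

\subsection{Key Lemma}

Fix smooth functions $\vartheta,\chi_0:\R\to[0,1]$ such that $\vartheta=0$ on $(-\infty,-1]$, $\vartheta=1$ on $[0,\infty)$, $\chi_0=1$ on $(-\infty,1]$, and $\chi_0=0$ on $[2,\infty)$. For $0<\tau\le n^{-1/2}$ and $p\in\R^2$, let
\begin{equation}
\theta(p)=\vartheta\big(\tau\ln(\|p\|/\tau)\big),\qquad E(p)=p_1p_2\,\theta(p)
\end{equation}
with $\theta(0)=0$. Then $\theta=1$ for $\|p\|\ge\tau$, and $\theta=0$ for $\|p\|\le2\eta\triangleq\tau\exp(-1/\tau)$. Both $\|p\|\,\|\nabla\theta\|$ and $\|p\|^2\|\nabla^2\theta\|$ are $O(\tau)$. Consequently,
\begin{equation}\label{eq:E}
\nabla E=O(\|p\|),\qquad\nabla^2E=\theta(p)\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(\tau)
\end{equation}
For $v\in\R^n$, set $v_0=1$ and
\begin{equation}
E_j(v)=E(v_{j-1},v_j),\qquad T_j(v)=\sum_{i\ge j}v_i^2\,\theta(v_i,0)
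\end{equation}

\begin{lemma}\label{lem:U}
For any set $\mathcal I\subset\{1,\ldots,n\}$, the gradient and Hessian of
\begin{equation}
U_{\mathcal I}(v)=\sum_{j\in\mathcal I}E_j(v)\,\chi_0(T_j(v))
\end{equation}
have norm $O(1)$ on $[-2,2]^n$.
\end{lemma}

\begin{proof}
Fix $v$. The terms with $T_j(v)>2$ vanish near $v$. If there are no other terms, we are done. Otherwise, let $j_0$ be the first index with $T_{j_0}(v)\le2$. Since $u^2\theta(u,0)\ge u^2-\tau^2$,
\begin{equation}
\sum_{i\ge j_0-1}v_i^2\le4+2+n\tau^2\le7
\end{equation}
Let primes denote derivatives along a unit direction. By \eqref{eq:E} and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{j\ge j_0}\big(|E_j|+|E_j'|+|E_j''|\big)=O(1)
\end{equation}
The function $u^2\theta(u,0)$ has first derivative $O(|u|)$ and second derivative $O(1)$. Hence $|T_j'|+|T_j''|=O(1)$ for each $j\ge j_0$. The product rule completes the proof.
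\end{proof}

\subsection{Main Proof}

\textbf{Lower bounds.} Let $\delta\ge1$, and set
\begin{equation}
n=R+2\lceil\delta\rceil,\quad b=\delta+2,\quad q=\delta/b,\quad a_j=q^j
\end{equation}
Take $\tau<\min\{q^n,n^{-1/2}\}$, to be reduced below, and write $v_j=\omega(s_j)$ for $j\ge1$. Let $C_0$ be a universal bound for $\|\nabla E\|$ on $[-2,2]^2$. Define $W$ by $W(0)=W'(0)=0$ and $W''=C_0|\omega''|$, so that $W=0$ on $[-1,1]$. With the signs $\varsigma_j^{(t)}$ of Appendix~\ref{app:exact}, let
\begin{equation}
\phi^{(t)}(s)=\delta\sum_j\varsigma_j^{(t)}W(s_j)-\delta\sum_{o(j)=t}E_j(v)
\end{equation}
We consider two choices of model:
\begin{align}
\psi^{(t)}&=\phi^{(t')}+\delta\,U_{\{j:\,o(j)=t'\}}(v)&&\text{for }\cP\label{eq:modelP}\\
\psi^{(t)}&=-\phi^{(t)}&&\text{for }\cZ\label{eq:modelZ}
\end{align}

\emph{Blindness.} Suppose $o(j)\ne t$ and $|s_i|<\eta$ for all $i\ge j$. Then $W(s_i)=0$ for $i\ge j$, and $E_i=0$ for $i>j$. Since $E_j$ does not occur in $\phi^{(t)}$, this function is blind at $j$. The coordinates $s_j,\ldots,s_n$ contribute nothing to any $T_i$. In particular $\chi_0(T_j)=1$, so the two occurrences of $E_j$ in \eqref{eq:modelP} cancel. Both models are therefore blind at $j$.

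\emph{Condition (i).} We have
\begin{equation}
\Phi_j(s)=\delta W'(s_j)-\delta\,\omega'(s_j)\,\partial_2E(v_{j-1},v_j)
\end{equation}
In $\mathrm D\Phi$, the diagonal term $\delta(W''-\omega''\partial_2E)$ is nonnegative. Write $\bar k_j=\omega'(s_j)k_j$, so that $\|\bar k\|\le\|k\|$. By \eqref{eq:E},
\begin{align}
k^\top\mathrm D\Phi\,k&\ge-\delta\sum_{j\ge2}|\bar k_{j-1}\bar k_j|-O(\delta\tau)\|\bar k\|^2\notag\\
&\ge-(\delta+\tfrac12)\|k\|^2
\end{align}
once $\tau$ is small enough. Thus (i) holds with $\beta=\delta+1/2$.

\emph{Conditions (ii) and (iii).} Each coordinate occurs in at most two of the functions $E_j$. Together with \eqref{eq:E} and Lemma~\ref{lem:U}, this shows that all four Hessians have norm $O(\delta)$. By Lemma~\ref{lem:U}, the inference error of \eqref{eq:modelP} is $O(\delta)$. The inference error of \eqref{eq:modelZ} is at most $\delta\|\nabla\sum_jE_j\|=O(\delta\sqrt n)$. Hence, for a universal $C_1\ge1$, we have $b+L_0+1\le C_1\delta$, and we may take $c_0=C_1\delta$ for $\cP$ and $c_0=C_1\delta\sqrt n$ for $\cZ$.

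\emph{Condition (iv).} Since $\tau<a_j<1$, we have $\Phi_j(a)=-\delta q^{j-1}=-ba_j$. We may thus take $\varrho=0$. Also, $\|a\|^2\le q^2/(1-q^2)\le\delta/4\le c_0^2$.

The sum that defines $S^2$ has $\lceil\delta\rceil$ terms. Using $q\ge\exp(-2/\delta)$ and $n\le R+4\delta$, we obtain
\begin{equation}
S^2\ge\delta q^{2n}\ge\delta\exp(-16-4R/\delta)
\end{equation}
For $\kappa\ge C_1$, choose $\delta=\min\{R+1,\kappa/C_1\}$. Then $R/\delta\le1+C_1R/\kappa$, and Lemma~\ref{lem:hide} gives
\begin{equation}
\frac{\nu^2}{c^2}\cE_R(\cP(L_f))\ge\frac{\exp(-20-4C_1R/\kappa)}{C_1^2(R+1)}
\end{equation}
For $\cZ(L_f)$, the right-hand side is further divided by $n\le5(R+1)$.

\textbf{Upper bound.} For $R<4$, use Theorem~\ref{thm:exact}(a). For $R\ge4$, let $l=\lfloor R/4\rfloor$. Run \textbf{AIC} for $R-2l-1$ exchanges, and use one more exchange to share the last anchor $m$ of Team 1. By \eqref{eq:asym} and \eqref{eq:anchors}, its mean-square error is at most $2c^2/(\nu^2(R+4))+O(N^{-1/2})$.

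Spend the remaining $2l$ exchanges on $l$ steps of extragradient type \cite{korpelevich}. With $\lambda=2L_f$ and $\alpha=1/(2\nu+\lambda)$, one step is
\begin{equation}
z=m-F(m)/\lambda,\qquad m^+=z-\alpha\big(F(z)-F(m)\big)
\end{equation}
Each evaluation of $F$ takes one exchange. Apply Lemma~\ref{lem:ineq} with $\Delta=F(z)-F(m)$. Then $g=0$ and $\alpha^2\|\Delta\|^2\le\alpha^2\lambda^2\|z-m\|^2\le\alpha\lambda\|z-m\|^2$. It follows that
\begin{equation}
\|m^+-z^\star\|^2\le\frac\kappa{\kappa+1}\|m-z^\star\|^2
\end{equation}
The $l$ steps multiply the error by at most $\exp(-l/(\kappa+1))\le\exp(1-R/(8\kappa))$. Letting $N\to\infty$ proves \eqref{eq:kappa}.

\textbf{Number of exchanges.} Let $X=c^2/(\nu^2\varepsilon)\ge2C$. If $\cE_R(\cP(L_f))\le\varepsilon$, the lower bound in \eqref{eq:kappa} forces $R\ge1$ and $X\le2CR\exp(CR/\kappa)$. Therefore,
\begin{equation}
1+\frac X\kappa\le\Big(1+\frac{2CR}\kappa\Big)\exp\Big(\frac{CR}\kappa\Big)\le\exp\Big(\frac{3CR}\kappa\Big)
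\end{equation}
Conversely, take $R=\lceil C\kappa\ln(1+X/\kappa)\rceil$. The inequality $(1+u)\ln(1+u)\ge u$ gives $R\exp(R/(C\kappa))\ge CX$. The upper bound in \eqref{eq:kappa} then yields $\cE_R(\cP(L_f))\le\varepsilon$. Since $\kappa\ln(1+X/\kappa)\ge\ln2$, rounding affects only the constant, and \eqref{eq:complexity} follows.\hfill\qed

\end{document}
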